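# When Is Graph Prompt Tuning Universal? A Weisfeiler–Leman Min-Cut Theorem for Frozen Full-Rank GELU Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Graph prompt tuning adapts a frozen graph neural network (GNN) by adding learned vectors to the node features. Its original justification, that such a prompt can imitate any modification of the graph, was proved for linear networks and one graph at a time. We determine how much of a whole finite dataset one prompt controls.

The dataset defines a layered network of Weisfeiler–Leman colors, whose cuts are measured by matrix rank. Consider any GELU network of GCN or GIN type with invertible weight matrices, of any depth and width. For almost every feature table and linear head, the set of outputs reached by prompts has dimension exactly equal to the minimum cut. No locally Lipschitz network with the same width and aggregation reaches a larger dimension.

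This gives a necessary and sufficient condition for universality that does not involve the pre-trained weights. Here universality means that one prompt reproduces any sufficiently small modification of the dataset exactly, and any modification at all once its effect is multiplied by a scalar gain. When every node is prompted, the same cuts determine, within a factor of four, how many prompts an ensemble needs to fit arbitrary real labels. We obtain exact thresholds for GPF, for GPF-plus with fixed generic attention coefficients, and for prompts on selected nodes of a generically weighted graph.

## 1 Introduction

Prompt tuning has become a standard way to reuse a pre-trained GNN. Fang et al. (2023) introduced its simplest form, Graph Prompt Feature (GPF), which adds one vector to every node. Their variant GPF-plus adds a feature-dependent mixture of $k$ vectors. They called these methods universal because a change of features can reproduce the effect of any prompting function, including one that edits the graph, whatever the pre-training strategy was.

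Their proof removes the activations and computes the prompt from a single graph. In use, the network is nonlinear and one prompt serves a whole dataset. This raises the following question: *on which datasets can one prompt steer all outputs of a given frozen GNN independently?*

Two conditions are clearly necessary. The prompt needs enough parameters, and the Weisfeiler–Leman (WL) test must distinguish the examples. They are not sufficient, because the influence of many parameters may have to pass through a few linear combinations of hidden states. Such a bottleneck can be spread over several layers. One might also expect particular pre-trained weights to create further bottlenecks.

We prove that, for GELU networks with invertible weight matrices, they do not. Under mild non-degeneracy conditions, every bottleneck is a cut in a network built from WL colors. The main step is to show that the derivatives of all neurons, across all layers, are algebraically independent functions of the prompt. The frozen network therefore behaves like a communication network with freely adjustable relay gains, although it has far more neurons than the prompt has parameters.

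Our contributions are as follows.

- **Exact capacity.** For every full-rank GELU backbone, under explicit conditions that hold for almost every feature table and head, the dimension of the reachable outputs equals a minimum WL cut. The cut is an upper bound for every locally Lipschitz backbone (Theorem 1).
- **A criterion for universality.** For these backbones and almost every table and head, one inequality between the width and a dataset invariant decides whether prompts reproduce all small modifications, or equivalently all modifications up to a gain (Theorem 2). If every node is prompted, the invariant also gives the smallest interpolating prompt ensemble within a factor of four (Theorem 3).
- **Thresholds for existing methods.** We evaluate the criterion for GPF, GPF-plus and selective prompts. For selective prompts on generically weighted graphs, it becomes a packet-routing problem (Section 4).

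## 2 Related work

**Theory of graph prompts.** Wang, Sun and Cheng (2025) is the closest successor to Fang et al. (2023). It treats a single graph under nonlinear full-rank models and gives upper and lower error bounds for batches. It does not characterize the datasets on which prompts are universal. Zhu et al. (2025) prompt only selected nodes. Xu et al. (2026) argue, starting from a linear model, that universality requires prompting every node. Corollary 3 shows that nonlinear networks behave differently for the notions of universality used here.

**Expressive power and capacity.** The WL test describes which graphs message passing can distinguish (Xu et al., 2019; Morris et al., 2019), even at very small width (Bravo et al., 2024). Graph cuts have been used to bound communication in GNNs (Loukas, 2020) and separation rank under product aggregation (Razin et al., 2023). Madden and Thrampoulidis (2024) compute the Jacobian rank of two-layer networks for generic data and weights. Our formula concerns prescribed weights, any depth, and the linear dependencies that graphs create. The passage from a surjective Jacobian to interpolation in Theorem 3 is the doubling argument of that paper and of Bubeck et al. (2020).

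**Tools.** Cuts measured by rank come from linking systems (Schrijver, 1979) and deterministic relay networks (Avestimehr et al., 2011; Goemans et al., 2012). Proposition 2 adapts that theory, in which the relays can be designed. To handle frozen relays, we use Ostrowski's theorem on primitives, with arguments in the style of Liouville's theory of integration (Rosenlicht, 1972).

## 3 Methodology

Sections 3.1 and 3.2 define the model and the question. Section 3.3 introduces the cuts, and Section 3.4 states the theorems. The proofs, and extensions to other backbones, are in the appendix.

### 3.1 Preliminaries

**Datasets.** We view a finite dataset as one graph with $N$ nodes, the disjoint union of its members. Each node carries one of $q$ symbols, such as an atom type, recorded in a one-hot matrix $\Pi_0\in\{0,1\}^{N\times q}$. A *feature table* $E\in\mathbb R^{q\times n}$ gives the features $X=\Pi_0E$. For continuous features, every node has its own symbol.

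Layer $\ell$ aggregates with a nonnegative matrix $S_\ell\in\mathbb R^{N\times N}$ that has no zero row. Examples are $A+(1+\epsilon)I$ for GIN, the normalized adjacency matrix for GCN, and $I$ for a layer inside a node-wise perceptron. A readout matrix $Q\in\mathbb R^{m\times N}$ of rank $m$ pools each of $m$ graphs or selects $m$ nodes.

**Frozen backbones.** A *backbone* of width $n$ computes $H_\ell=g_\ell(S_\ell H_{\ell-1})$ for $\ell=1,\dots,L$. Here $g_\ell\colon\mathbb R^n\to\mathbb R^n$ is locally Lipschitz and acts on each row. It is a *full-rank GELU backbone* if

$$H_\ell=\sigma(S_\ell H_{\ell-1}W_\ell+\mathbf 1b_\ell^\top),\qquad \sigma(z)=z\,\Phi(z),$$

where $\Phi$ is the standard Gaussian distribution function and every $W_\ell\in\mathbb R^{n\times n}$ is invertible. The weights and biases are otherwise arbitrary.

### 3.2 Prompting a Whole Dataset

**Prompts.** Fix a nonnegative *sharing matrix* $B\in\mathbb R^{q\times k}$ and a head $\theta\in\mathbb R^{n\times c}$ with $c\le n$. A prompt $P\in\mathbb R^{k\times n}$ produces

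$$H_0=\Pi_0(E+BP),\qquad F(P)=QH_L\theta\in\mathbb R^{m\times c}.$$

GPF has $B=\mathbf 1$. For GPF-plus, $B$ holds the attention coefficients. For selective prompts, $B$ consists of some columns of the identity. Taking $\theta=I$ compares whole embeddings, as Fang et al. do.

**Universality.** A modification of the dataset, such as a prompting function, gives the frozen network a new output $\hat Y$. A prompt *reproduces* the modification if $F(P)=\hat Y$.

For GELU, this cannot always be required of large modifications. Take $L=1$, $\theta=I$ and sum pooling. Since $\sigma$ is bounded below, so are the entries of $F(P)$. Adding enough isolated nodes with negative outputs crosses that bound.

We therefore consider small modifications, and we treat arbitrary ones with a scalar gain, as in classifier-free guidance (Ho and Salimans, 2022):

$$F_\gamma(P)=F(0)+\gamma\,\big(F(P)-F(0)\big).$$

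### 3.3 Weisfeiler–Leman Cuts

**Colors.** The colors at level $0$ are the symbols. Two nodes have the same color at level $\ell$ if their rows of $S_\ell\Pi_{\ell-1}$ agree. Let $C_\ell$ be the set of these colors and $\Pi_\ell$ their one-hot matrix. Let $M_\ell$ list the distinct rows, and put

$$S_\ell\Pi_{\ell-1}=\Pi_\ell M_\ell,\qquad R=Q\Pi_L .$$

The rows of $M_\ell$ are distinct, nonnegative and nonzero. For GIN with irrational $\epsilon>-1$, this is the usual WL refinement. Under sum pooling, the rows of $R$ are the color histograms of the graphs.

**Cuts.** A *cut* is a sequence $T=(T_1,\dots,T_L)$ with $T_\ell\subseteq C_\ell$. We think of $T$ as the side far from the prompt. Writing $M[I,J]$ for a submatrix, define

$$v(T)=\operatorname{rank}(M_1B)[T_1,:]+\sum_{\ell=2}^L\operatorname{rank}M_\ell[T_\ell,T_{\ell-1}^{\mathsf c}],\qquad \rho(T)=\operatorname{rank}R[:,T_L^{\mathsf c}].$$

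Thus $v(T)$ counts the independent messages that enter $T$, and $\rho(T)$ counts the output directions that bypass it. Set

$$\operatorname{cap}=\min_T\big\{n\,v(T)+c\,\rho(T)\big\},\qquad \kappa=\max_{T:\ \rho(T)<m}\frac{m-\rho(T)}{v(T)},$$

where a zero denominator gives $\kappa=\infty$. The empty cut shows that $\operatorname{cap}\le cm$. Equality holds exactly when $n\ge c\kappa$.

Neither quantity depends on the weights or the feature table. The function being minimized is submodular, by inequality (5) below. Hence $\operatorname{cap}$ can be found with polynomially many rank computations (Grötschel et al., 1981).

### 3.4 Theoretical Analysis

We use two non-degeneracy conditions.

- A table is *separated* by a GELU backbone if, in the unprompted forward pass, every channel of every layer gives different pre-activations to different colors. One forward pass checks this.
- A head is *regular* if it has rank $c$, and permuting its rows changes the rank of no column submatrix of $R\otimes\theta^\top$.

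Almost every head is regular, since all these ranks are maximal outside the zero sets of finitely many nonzero polynomials. Every invertible head is regular when $c=n$, because it only applies an invertible map to the columns of $R\otimes I$. Every head without zero entries is regular when $c=1$, because it only rescales columns.

**Theorem 1 (Exact Capacity of Graph Prompts).** *Fix any dataset and sharing matrix.*

*(a) For every backbone of width $n$, every table and every head, the image of $F$ has Hausdorff dimension at most $\operatorname{cap}$.*

*(b) For every full-rank GELU backbone, every table that it separates and every regular head,*

$$\operatorname{rank}dF(P)=\operatorname{cap}\quad\text{for almost every }P.$$

*In particular, the image of $F$ has dimension exactly $\operatorname{cap}$. For each such backbone and head, almost every table is separated and satisfies $\operatorname{rank}dF(0)=\operatorname{cap}$.*

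In this sense, every pre-training strategy that yields invertible weights yields a backbone with the largest possible capacity. Without activations, the rank is $c\cdot\operatorname{rank}(RM_L\cdots M_1B)$, which does not grow with the width. Part (b) needs a hypothesis on the activation: a ReLU network with $W_2=-I$ and $b_2=0$ has constant output.

**Theorem 2 (Criterion for Universality).** *Fix a dataset, a sharing matrix, a full-rank GELU backbone and a regular head. For almost every table, the following are equivalent.*

1. *$n\ge c\kappa$.*
2. *Every sufficiently small change of the matrices $S_\ell$ and the node features $X$ is reproduced, on all $m$ examples at once, by some prompt.*
3. *For every $\hat Y\in\mathbb R^{m\times c}$ and every sufficiently large $\gamma$, some prompt satisfies $F_\gamma(P)=\hat Y$.*

*When these hold and $\gamma$ is large enough, gradient flow on $\frac12\|F_\gamma(P)-\hat Y\|^2$ from $P=0$ converges exponentially to such a prompt. If $n<c\kappa$, statement 3 fails for every backbone of width $n$.*

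The next result uses an ordinary trainable head in place of the gain, and has no unspecified exceptional set of tables. Following the idea of prompt ensembling (Lester et al., 2021), run the backbone with $r$ prompts and predict

$$\sum_{i=1}^r QH_L(P_i)\,\theta_i\in\mathbb R^m,$$

where the prompts $P_i$ and the vectors $\theta_i\in\mathbb R^n$ are trained.

**Theorem 3 (Effectiveness of Prompt Ensembles).** *Suppose that $B$ has no zero row.*

*(a) If $r\ge2\lceil\kappa/n\rceil$, then for every full-rank GELU backbone and every table that it separates, $r$ prompts fit every label vector in $\mathbb R^m$ exactly.*

*(b) If $r<\kappa/(2n)$, then for every backbone of width $n$ and every table, the label vectors that $r$ prompts fit form a set of measure zero.*

In particular, two prompts fit all labels as soon as $n\ge\kappa$, however many examples there are.

## 4 Consequences for Existing Prompts

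In this section, *universal* means that the equivalent statements of Theorem 2 hold, under its assumptions.

### 4.1 GPF and GPF-plus

**Corollary 1.** *For GPF, $\operatorname{cap}=\min\{n,\ c\cdot\operatorname{rank}R\}$. Thus GPF is universal on $m$ pooled graphs exactly when their color histograms are linearly independent and $cm\le n$.*

For whole embeddings, the single graph in the theorem of Fang et al. is therefore the limit. For scalar predictions, one vector controls up to $n$ graphs, while in a linear network it controls one.

Let $\operatorname{cap}_I$ and $\kappa_I$ denote the values for $B=I$, where each symbol has its own prompt.

**Corollary 2.** *For almost every row-stochastic $B\in\mathbb R^{q\times k}$,*

$$\operatorname{cap}=\min\{kn,\ \operatorname{cap}_I\}.$$

*If $n\ge c\kappa_I$, GPF-plus with these fixed attention coefficients is universal exactly when $k\ge cm/n$. If $n<c\kappa_I$, no scheme that chooses a node's prompt from its symbol is universal, however many parameters it has.*

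When $E$ has independent rows, softmax attention can produce any positive row-stochastic $B$. The second case of the corollary is easy to encounter. If $m'$ of the graphs use only $q'$ symbols in total, the cut formed by their colors gives $\kappa_I\ge m'/q'$.

### 4.2 Selective Prompts

Give every node of an undirected graph its own symbol. Prompt the nodes of a set $U$ and read the outputs on a set $O$. Let all layers use one symmetric matrix $S$ whose positive entries are the edges and the diagonal.

**Corollary 3.** *For almost every choice of these positive entries, $\operatorname{cap}$ is the largest number of packets that can be routed from $U$ to $O$ in $L$ steps under the following rules.*

- *At each step, a packet stays or moves to a neighbor.*
- *No node holds more than $n$ packets at any time.*
- *No node holds more than $c$ packets at the end.*

*If the graph is connected and $L\ge cN^2$, prompting $U$ is universal exactly when $n|U|\ge c|O|$.*

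With enough depth, any $\lceil cN/n\rceil$ nodes therefore control the entire graph. At smaller depth, their positions matter. For example, at most $nL$ output dimensions can be controlled across a bridge. This is an exact, dimension-counting form of the over-squashing described by Alon and Yahav (2021).

## 5 Conclusion

For full-rank GELU backbones and non-degenerate tables and heads, the capacity of graph prompts is a minimum cut among WL colors. Whether features can replace other modifications, locally or up to a gain, is decided by the dataset, the prompt design and the architecture.

These results concern exact expressiveness on finite datasets. We do not bound the gain or the size of the neighborhood in Theorem 2, and both depend on the pre-trained weights. We make no claim about generalization.

## A Extra Materials for Section 3

### A.1 Proof for Theorem 1

By induction, $H_\ell=\Pi_\ell\hat H_\ell$, where

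$$\hat H_0=E+BP,\qquad \hat H_\ell=g_\ell(M_\ell\hat H_{\ell-1}),\qquad F(P)=R\hat H_L\theta .$$

We work with this reduced network. Its neurons in layer $\ell$ are the pairs $(a,j)\in C_\ell\times[n]$ of a color and a channel.

**Proposition 1.** *Fix a backbone, a table and a cut $T$. Then $F(P)=\Psi(Y,\theta)$, where $Y=Y(P,\theta)$ lies in a fixed vector space of dimension $n\,v(T)+c\,\rho(T)$ and $\Psi$ is locally Lipschitz. If the backbone is smooth, so are $Y$ and $\Psi$.*

*Proof.* Let $Y$ consist of the matrices

$$Y_1=(M_1B)[T_1,:]\,P,\qquad Y_\ell=M_\ell[T_\ell,T_{\ell-1}^{\mathsf c}]\,\hat H_{\ell-1}[T_{\ell-1}^{\mathsf c},:]\quad(2\le\ell\le L),$$

$$Y_{L+1}=R[:,T_L^{\mathsf c}]\,\hat H_L[T_L^{\mathsf c},:]\,\theta .$$

The columns of each $Y_\ell$ lie in the column space of its fixed left factor, which gives the dimension. We recover $F$ from $Y$ and $\theta$ through

$$\hat H_1[T_1,:]=g_1\big(M_1[T_1,:]E+Y_1\big),$$

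$$\hat H_\ell[T_\ell,:]=g_\ell\big(M_\ell[T_\ell,T_{\ell-1}]\,\hat H_{\ell-1}[T_{\ell-1},:]+Y_\ell\big),$$

$$F=R[:,T_L]\,\hat H_L[T_L,:]\,\theta+Y_{L+1}.\qquad\square$$

Locally Lipschitz maps do not increase Hausdorff dimension, so part (a) follows. For smooth backbones, the chain rule also gives $\operatorname{rank}dF\le\operatorname{cap}$.

Now take a full-rank GELU backbone. The *gate* of a neuron with pre-activation $z$ is $\sigma'(z)$. Vectorizing matrices by rows, the Jacobian $dF$ is

$$J(D)=(R\otimes\theta^\top)\,D_L\,(M_L\otimes W_L^\top)\cdots D_2\,(M_2\otimes W_2^\top)\,D_1\,(M_1B\otimes W_1^\top),\tag{1}$$

where $D_\ell$ is the diagonal matrix of gates in layer $\ell$. We first treat the gates as free variables.

**Proposition 2.** *If $\theta$ is regular and all $W_\ell$ are invertible, there are real diagonal matrices $D_\ell$ with $\operatorname{rank}J(D)\ge\operatorname{cap}$.*

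*Proof.* For matrices $G,G'$ of compatible sizes and almost every diagonal $D$,

$$\operatorname{rank}(GDG')=\min_Z\big\{\operatorname{rank}G'[Z,:]+\operatorname{rank}G[:,Z^{\mathsf c}]\big\}.\tag{2}$$

Indeed, the Cauchy–Binet formula writes each minor of $GDG'$ as a combination of distinct monomials in the entries of $D$. So the generic rank is the largest size of an index set that is independent both as columns of $G$ and as rows of $G'$. The matroid intersection theorem (Edmonds, 1970) says that this size is the right side of (2).

Put $V_1=M_1B$ and $V_\ell=M_\ell d_{\ell-1}V_{\ell-1}$. Choose the diagonal matrices $d_1,\dots,d_{L-1}$ in turn so that (2) holds for every set of rows of each $V_\ell$. By induction,

$$\operatorname{rank}V_L[T_L,:]=\min_{T_1,\dots,T_{L-1}}v(T)\qquad\text{for every }T_L\subseteq C_L.\tag{3}$$

Take $D_\ell=d_\ell\otimes I_n$ for $\ell<L$. Then

$$J(D)=(R\otimes\theta^\top)\,D_L\,(V_L\otimes I_n)\,\big(I_k\otimes(W_1\cdots W_L)^\top\big),$$

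and the last factor is invertible. By (2), for almost every $D_L$ the rank is the minimum over $Z\subseteq C_L\times[n]$ of

$$f(Z)=\operatorname{rank}(V_L\otimes I_n)[Z,:]+\operatorname{rank}(R\otimes\theta^\top)[:,Z^{\mathsf c}].$$

The function $f$ is submodular, so the union of all its minimizers is a minimizer. Since $\theta$ is regular, $f$ is invariant under permutations of the channels, and so is this union. It therefore has the form $T_L\times[n]$. Its value is

$$n\operatorname{rank}V_L[T_L,:]+c\operatorname{rank}R[:,T_L^{\mathsf c}],$$

which is at least $\operatorname{cap}$ by (3). $\square$

The actual gates are not free, since all of them are determined by the prompt. The next proposition shows that they nevertheless satisfy no polynomial relation.

**Proposition 3.** *Consider any real feedforward network*

$$h_0=x,\qquad z_\ell=A_\ell h_{\ell-1}+\beta_\ell,\qquad h_\ell=\sigma(z_\ell)$$

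*with GELU activation. Call a neuron live if its pre-activation is a nonconstant function of $x$. Suppose that no two live neurons in the same layer have equal or opposite pre-activations, as functions of $x$.*

*Then the gates of all live neurons are algebraically independent over $\mathbb C$. Moreover, in each layer, the outputs of the live neurons and the constant $1$ are linearly independent.*

We use the Kolchin–Ostrowski theorem (Kolchin, 1968) in the following form. Let $\Lambda\supseteq\mathbb C$ be a field of meromorphic functions on $\mathbb C$ that is closed under differentiation. Suppose that meromorphic functions $t_i$ with $t_i'\in\Lambda$ are algebraically dependent over $\Lambda$. Then some nontrivial $\mathbb C$-linear combination of the $t_i$ lies in $\Lambda$.

*Proof.* Restrict $x$ to a line through two generic points, with parameter $s$. Live pre-activations stay nonconstant, and their pairwise sums and differences within a layer stay nonzero. It suffices to prove independence on this line, where all functions are entire in $s$. A prime denotes $d/ds$.

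Call a ring of meromorphic functions *simple* if it is closed under differentiation and has no nonzero proper ideal closed under differentiation. We use the following fact.

> $(*)$ If $\mathcal A$ is simple, $g$ lies in its fraction field, and $g'=\alpha g+\beta$ with $\alpha,\beta\in\mathcal A$, then $g\in\mathcal A$.

To see this, consider the nonzero ideal $\{f\in\mathcal A:fg\in\mathcal A\}$. It is closed under differentiation, because $f'g=(fg)'-\alpha fg-\beta f$. So it contains $1$.

For a live neuron $i$ with pre-activation $z_i$, write $e_i=\Phi'(z_i)$ and $t_i=\Phi(z_i)$. Then

$$e_i'=-z_iz_i'e_i,\qquad t_i'=z_i'e_i .$$

Let $t^{(\ell)}$ list the $t_i$ of layer $\ell$, and put $t^{(0)}=(s)$. Define fields

$$\Lambda_0=\mathbb C,\qquad K_\ell=\Lambda_\ell(t^{(\ell)}),\qquad \Lambda_\ell=K_{\ell-1}(e_i:\ i\text{ live in layer }\ell).$$

They are closed under differentiation. The pre-activations of layer $\ell$ lie in $K_{\ell-1}$, and the derivatives of $t^{(\ell)}$ lie in $\Lambda_\ell$.

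We prove by induction that *$t^{(\ell)}$ is algebraically independent over $\Lambda_\ell$*. This is clear for $\ell=0$. Assume it for $\ell-1$, and abbreviate $\Lambda=\Lambda_{\ell-1}$, $y=t^{(\ell-1)}$ and $K=\Lambda(y)$.

Then $\Lambda[y]$ is a polynomial ring. Since $y_a'\in\Lambda$, differentiation does not raise the total degree in $y$, and it commutes with each $\partial/\partial y_a$.

Every live $z_i$ in layer $\ell$ has degree exactly one. For $\ell=1$, it is a nonconstant affine function of $s$. For $\ell\ge2$, it has the form

$$\alpha_0+\sum_a\alpha_a\zeta_a\,y_a,\tag{4}$$

where the $\alpha$'s are constants and the $\zeta_a\in\Lambda\setminus\mathbb C$ are the live pre-activations of layer $\ell-1$.

*Step 1: $\Lambda[y]$ is simple.* Take a nonzero ideal closed under differentiation. In it, choose a monic $f$ whose leading monomial is least in a graded monomial order. Every monomial of $f'$ is smaller than that leading monomial, so $f'=0$. Thus $f$ is a nonzero constant, and the ideal is the whole ring.

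*Step 2: $e_j/e_i\notin K$ for distinct live neurons $i,j$ of layer $\ell$.* This ratio is $e^{u/2}$, where $u=(z_i-z_j)(z_i+z_j)$. Both factors are nonzero, and at least one is nonconstant. If $\ell=1$, then $u$ is a nonconstant polynomial in $s$, so $e^{u/2}$ is not rational.

Let $\ell\ge2$ and suppose that $e^{u/2}\in K$. By Step 1 and $(*)$, both $e^{u/2}$ and $e^{-u/2}$ lie in $\Lambda[y]$. They are units, so they lie in $\Lambda$, and hence $u'\in\Lambda$. It follows that $(\partial u/\partial y_a)'=0$, so every $\partial u/\partial y_a$ is a constant.

Both factors of $u$ have the form (4). If neither is constant, then $u$ has degree two. If one is constant, then some $\partial u/\partial y_a$ is a nonzero constant multiple of $\zeta_a$. Each case is a contradiction.

*Step 3: the ring $\mathcal A=K[e_i^{\pm1}]$ is simple.* Call two Laurent monomials in the $e_i$ *equivalent* if their ratio lies in $K$. A *reduced sum* is a nonempty sum $\sum_jf_j\mu_j$ with nonzero $f_j\in K$ and pairwise inequivalent monomials $\mu_j$. Every nonzero element of $\mathcal A$ is a reduced sum. Since $\mu_j'/\mu_j\in K$, the ring is closed under differentiation.

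Suppose that a proper ideal closed under differentiation contains a reduced sum. Take a shortest one and divide by its first term, which is a unit. This gives $1+\sum_{j\ge2}f_j\mu_j$, with at least two terms because the ideal is proper.

Its derivative is a shorter sum in the ideal, so all coefficients of the derivative vanish. Then $f_2\mu_2$ is a nonzero constant, and $\mu_2$ is equivalent to $1$. This contradiction shows that $\mathcal A$ is simple. Applied to the zero ideal, it also shows that inequivalent monomials are linearly independent over $K$.

*Step 4: the $t_i$ are algebraically independent over $\Lambda_\ell$.* Otherwise the Kolchin–Ostrowski theorem gives constants $c_i$, not all zero, with $g=\sum_ic_it_i\in\Lambda_\ell$. The field $\Lambda_\ell$ is the fraction field of $\mathcal A$, and $g'=\sum_ic_iz_i'e_i\in\mathcal A$. So $g\in\mathcal A$ by $(*)$.

Expand $g$ over $K$ in inequivalent monomials. By Step 2, these can be chosen to include all the $e_i$. Fix $i$ with $c_i\ne0$, and let $w\in K$ be the coefficient of $e_i$. Comparing the coefficients of $e_i$ in $g'$ gives

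$$w'-z_iz_i'\,w=c_iz_i' .$$

By Step 1 and $(*)$, $w\in\Lambda[y]$. Also $w\ne0$, because $z_i'\ne0$. The term $z_iz_i'w$ has degree $1+\deg z_i'+\deg w$, which exceeds the degrees of both other terms. This contradiction completes the induction.

Finally, the gates of layer $\ell$ are $t_i+z_ie_i$, with $z_ie_i\in\Lambda_\ell$. They are therefore algebraically independent over $\Lambda_\ell$, which contains the gates of all earlier layers. This proves the first claim. The outputs are $z_it_i$ with $0\ne z_i\in\Lambda_\ell$, which proves the second. $\square$

**Proof of Theorem 1(b).** View the reduced network as a feedforward network with input $P$. We show by induction on the layer that it satisfies the hypothesis of Proposition 3, and that whether $(a,j)$ is live depends only on the color $a$.

For $\ell=1$, let $u_a$ be row $a$ of $M_1B$. For $\ell\ge2$, let $u_a$ be row $a$ of $M_\ell$ restricted to the live colors of layer $\ell-1$. The pre-activation of $(a,j)$ is a constant plus a linear combination, with coefficient vector $u_a\otimes W_\ell[:,j]$, of the entries of $P$ or of the live outputs of layer $\ell-1$. These functions and $1$ are linearly independent. For $\ell\ge2$, this is Proposition 3 applied to the earlier layers. Hence $(a,j)$ is live exactly when $u_a\ne0$.

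Suppose that live neurons $(a,j)$ and $(a',j')$ have equal or opposite pre-activations. Then their coefficient vectors are equal or opposite. The columns of $W_\ell$ are independent, so $j=j'$. The vectors $u_a$ and $u_{a'}$ are nonnegative and nonzero, so the pre-activations are equal. Evaluating at $P=0$ and using separation gives $a=a'$. This completes the induction.

A neuron that is not live has zero weight on the input and on every live neuron. So $J(D)$ in (1) does not depend on its gate. By Proposition 2, some minor of $J(D)$ of order $\operatorname{cap}$ is a nonzero polynomial in the live gates. By Proposition 3, it is a nonzero analytic function of $P$, so it is nonzero almost everywhere. With the upper bound, this proves the rank formula and the claim about dimension.

For the last claim, repeat the induction with $B=I$. Now every color is live, and the $u_a$ are the distinct rows of $M_\ell$, so separation is not needed. The difference between the pre-activations of $(a,j)$ and $(a',j)$ is then a nonzero analytic function of the table. Thus almost every table is separated.

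Return to the original $B$. The minor found above is an analytic function of $E+BP$ that is not identically zero. It is therefore nonzero at $P=0$ for almost every $E$. $\square$

### A.2 Proof for Theorem 2

Take a table with $\operatorname{rank}dF(0)=\operatorname{cap}$.

**Sufficiency.** If $n\ge c\kappa$, then $dF(0)$ is surjective, so the image of $F$ contains a neighborhood of $F(0)$. The network's output is continuous in the $S_\ell$ and $X$, which gives statement 2. For large $\gamma$, the neighborhood contains $F(0)+(\hat Y-F(0))/\gamma$, which gives statement 3.

For gradient flow, we use the lazy-training argument of Chizat et al. (2019). Choose a ball around $0$ on which the $cm$ singular values of $dF$ lie in $[\lambda,\mu]$, with $\lambda>0$. While $P$ stays in the ball, the residual $\Delta=F_\gamma(P)-\hat Y$ satisfies

$$\|\Delta(t)\|\le e^{-\gamma^2\lambda^2t}\,\|F(0)-\hat Y\|,\qquad \|\dot P(t)\|\le\gamma\mu\,\|\Delta(t)\|.$$

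The path therefore has length at most $\mu\|F(0)-\hat Y\|/(\gamma\lambda^2)$. For large $\gamma$, it stays in the ball and converges exponentially to a solution.

**Necessity.** If $n<c\kappa$, the image of $F$ has measure zero for every backbone, by Theorem 1(a). So does the union of the images of $F_\gamma$ over positive integers $\gamma$. Hence statement 3 fails.

For statement 2, replace each $S_\ell$ by an invertible matrix $S_\ell+\eta I$, with $\eta>0$ arbitrarily small. The zeros of $\sigma'$ are isolated. So each layer is a local diffeomorphism on a dense open subset of $\mathbb R^{N\times n}$, and the same holds for their composition. The map $H\mapsto QH\theta$ is surjective.

Thus, as the node features vary in any neighborhood of $X$, the modified outputs cover a nonempty open set. Some of them lie outside the image of $F$. $\square$

### A.3 Proof for Theorem 3

Placing $r$ copies of the backbone side by side gives a backbone of width $rn$. It has table $(E,\dots,E)$, prompt $(P_1,\dots,P_r)$, and the same colors and cuts.

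**(a)** Take $r_0=\lceil\kappa/n\rceil$ copies. The combined weights are block diagonal and invertible. The combined table is separated, since each channel is a channel of the original network. Let $F$ be the output with the all-ones head, which is regular.

Since $r_0n\ge\kappa$, Theorem 1(b) gives a point $P^0$ at which $dF$ has rank $m$. For any $y\in\mathbb R^m$ and large $\gamma$, there is then a $P$ with

$$y=\gamma F(P)-\gamma F(P^0).$$

This is an ensemble of $2r_0$ prompts with heads $\pm\gamma\mathbf 1$. Any further prompts receive the zero head.

**(b)** If $v(T)=0$, then $T_1=\emptyset$, because $M_1B$ has no zero row. The matrices $M_\ell$ have no zero row either, so all $T_\ell$ are empty by induction. Hence $\kappa=\infty$ only if $\operatorname{rank}R<m$. In that case, all predictions lie in the column space of $R$, which has measure zero.

Otherwise, some cut has $v(T)\ge1$ and

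$$m-\rho(T)>2rn\,v(T)\ge rn\,v(T)+rn.$$

By Proposition 1, the prediction is a locally Lipschitz function of $(Y,\theta)$. This pair ranges in a space of dimension $rn\,v(T)+\rho(T)+rn<m$. $\square$

### A.4 Extension to other GNN backbones

**Other smooth activations.** The hypothesis below holds whenever every node has its own symbol and the $S_\ell$ are invertible.

**Proposition 4.** *Suppose that every $M_\ell$ has linearly independent rows. Replace GELU by tanh, the sigmoid or SiLU. For all invertible weight matrices, all biases and every regular head, $\operatorname{rank}dF(0)=\operatorname{cap}$ for almost every table, and Theorem 2 holds.*

*Proof.* We use the theorem of Ax (1971). Let $z_1,\dots,z_p$ be holomorphic on a connected open set, with no nontrivial integer combination constant. Then $\mathbb C(z_i,e^{z_i}:i\le p)$ has transcendence degree over $\mathbb C$ at least $p$ plus the generic rank of the Jacobian of $(z_i)$.

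Regard all pre-activations as functions of $E$, near a real point. Let $K_0$ be generated over $\mathbb C$ by the $p_1$ pre-activations of layer 1, which are independent affine functions. Obtain $K_\ell$ from $K_{\ell-1}$ by adjoining the $e^{z_i}$ of layer $\ell$. Since $\sigma$ is rational in $z$ and $e^z$, the pre-activations of layer $\ell$ lie in $K_{\ell-1}$.

Suppose that the $p$ pre-activations in layers $1,\dots,\ell$ are linearly independent modulo constants, as they are for $\ell=1$. Ax's theorem shows that the $p_1+p$ generators of $K_\ell$ are algebraically independent. Each output and each gate in layer $\ell$ is a nonconstant rational function of its own $e^{z_i}$ over $K_{\ell-1}$. So the outputs are algebraically independent over $K_{\ell-1}$, and so are the gates.

The rows of $M_{\ell+1}\otimes W_{\ell+1}^\top$ are independent. Hence the next pre-activations are linearly independent modulo $K_{\ell-1}$, and the induction continues. All gates are therefore algebraically independent. Propositions 1 and 2 give the rank, and Section A.2 applies unchanged. $\square$

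**Edge types and unequal widths.** Let layer $\ell$ have width $n_\ell$, with $c\le n_L$, and compute

$$H_\ell=\sigma\Big(\sum_\tau S_{\ell,\tau}H_{\ell-1}W_{\ell,\tau}+\mathbf 1b_\ell^\top\Big).$$

The $S_{\ell,\tau}$ are nonnegative, and their sum has no zero row. This includes separate self and neighbor weights, as well as relational GCNs. Color each node by the tuple of its rows in the matrices $S_{\ell,\tau}\Pi_{\ell-1}$, so that $S_{\ell,\tau}\Pi_{\ell-1}=\Pi_\ell M_{\ell,\tau}$.

**Proposition 5.** *With GELU, for almost every choice of weights, head and table, $\operatorname{rank}dF(0)$ equals*

$$\min_T\Big\{\operatorname{rank}\sum_\tau(M_{1,\tau}B)[T_1,:]\otimes W_{1,\tau}^\top+\sum_{\ell\ge2}\operatorname{rank}\sum_\tau M_{\ell,\tau}[T_\ell,T_{\ell-1}^{\mathsf c}]\otimes W_{\ell,\tau}^\top+c\,\rho(T)\Big\}.$$

*Proof.* For almost all weights, the rows of $A_\ell=\sum_\tau M_{\ell,\tau}\otimes W_{\ell,\tau}^\top$ are nonzero and distinct up to sign. Applying Proposition 3 layer by layer shows that all gates are algebraically independent functions of $E$.

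Repeated use of (2) then gives the generic rank as the minimum, over sets $Z_\ell$ of neurons, of

$$\operatorname{rank}\big(A_1(B\otimes I)\big)[Z_1,:]+\sum_{\ell\ge2}\operatorname{rank}A_\ell[Z_\ell,Z_{\ell-1}^{\mathsf c}]+\operatorname{rank}(R\otimes\theta^\top)[:,Z_L^{\mathsf c}].$$

This function is submodular, because every matrix $G$ satisfies (Schrijver, 1979)

$$\operatorname{rank}G[I,J]+\operatorname{rank}G[I',J']\ge\operatorname{rank}G[I\cup I',J\cap J']+\operatorname{rank}G[I\cap I',J\cup J'].\tag{5}$$

For generic weights and head, it is also invariant under permuting the channels of any layer. Its largest minimizer therefore has $Z_\ell=T_\ell\times[n_\ell]$ for all $\ell$. $\square$

## B Extra Materials for Section 4

**Proof of Corollary 1.** As in Section A.3, every nonempty cut has $v(T)\ge1$. The full cut has $v=1$ and $\rho=0$. The empty cut has $v=0$ and $\rho=\operatorname{rank}R$. $\square$

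**Proof of Corollary 2.** The column space of $B$ is spanned by $\mathbf 1$ and $k-1$ generic vectors. For $T_1\ne\emptyset$, we have $M_1[T_1,:]\mathbf 1\ne0$. So almost every $B$ satisfies

$$\operatorname{rank}(M_1B)[T_1,:]=\min\{k,\ \operatorname{rank}M_1[T_1,:]\}\qquad\text{for all }T_1 .$$

Each cut therefore has either its value for $B=I$ or a value of at least $kn$. No cut has a larger value than for $B=I$, and the full cut has value at most $kn$. This proves the formula. The last claim holds because any prompt determined by the symbol is a prompt for $B=I$. $\square$

**Proof of Corollary 3.** We first show that, generically, $\operatorname{rank}S[I,J]$ is the largest size of a matching from $J$ to $I$, where a node may be matched to itself or to a neighbor. The determinant expansion gives the upper bound.

Conversely, a matching is a bijection $J'\to I'$ between subsets of $J$ and $I$. It splits into directed paths and cycles. Replace the cycles by fixed points. The resulting monomial occurs only once in $\det S[I',J']$, because the direction of each path is forced by its endpoint in $J'\setminus I'$. So this determinant is a nonzero polynomial. In particular, $S$ is generically invertible, the colors are the nodes, and $M_\ell=S$.

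Form the routing network with a copy of $U$ at time $0$ and a copy of every node at times $1,\dots,L$. Give these vertices capacity $n$, and join consecutive times by the allowed moves. Attach an output vertex of capacity $c$ to the time-$L$ copy of each node of $O$. We compare its vertex cuts with our cuts, writing $T_0^{\mathsf c}=U$.

Given $T$, König's theorem covers the moves from $T_{\ell-1}^{\mathsf c}$ to $T_\ell$ by $\operatorname{rank}S[T_\ell,T_{\ell-1}^{\mathsf c}]$ vertices. These covers and the output vertices of $O\setminus T_L$ meet every route. Their total capacity is at most $n\,v(T)+c\,\rho(T)$.

Conversely, given a vertex cut, let $T_\ell^{\mathsf c}$ for $\ell\ge1$ be the nodes reachable at time $\ell$ while avoiding it. The cut vertices at times $0$ and $1$ cover the moves from $U$ to $T_1$. For $\ell\ge2$, those at time $\ell$ cover the moves from $T_{\ell-1}^{\mathsf c}$ to $T_\ell$. The output vertices of $O\setminus T_L$ belong to the cut. So its capacity is at least $n\,v(T)+c\,\rho(T)$.

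The two minima agree, and the integral max-flow min-cut theorem proves the first claim.

For the second claim, $n|U|\ge c|O|$ is clearly necessary. If it holds, place $c|O|$ packets on $U$, with at most $n$ on each node. The goal is $c$ packets on each node of $O$ and none elsewhere.

Choose a path from a node with a surplus to a node with a deficit. The latter is not full. In one step, move a packet along every edge of the path up to the next node that is not full, and then continue from that node. After at most $N$ steps, one unit has been transferred and all intermediate counts are unchanged. At most $c|O|$ transfers are needed, so $cN^2$ steps suffice. $\square$
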